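\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Loss}{\operatorname{Loss}}
\newcommand{\Inv}{\operatorname{Inv}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Oracle}{\operatorname{Oracle}}

\title{Avoiding Nonsense with Occam's Razor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model can fit its data well and still produce invalid examples.
Hanneke, Kalai, Kamath and Tzamos proved that an improper learner can prevent
this with polynomially many queries to an invalidity oracle, while nearly
matching the loss of the best valid model in a finite class $Q$. We give a
simpler proof, in which validity follows from one union bound over the lists of
candidates that their algorithm can produce. The proof also shows that the
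algorithm needs fewer queries. For a loss bounded by $M$, excess loss $\eps_1$
and invalidity $\eps_2$, the bound drops from
$O(M^2\log|Q|/(\eps_1^2\eps_2))$ to $O(M\log|Q|/(\eps_1\eps_2))$. We include a
short proof of their exponential lower bound for proper learning.
\end{abstract}

\section{Introduction}

A generative model is usually chosen from a class that does not contain the
true distribution, and the best fit may then generate things that could never
appear in the data. Consider a Markov model trained on records of chess games.
It may predict the next move reasonably well and yet almost never produce a
legal game. A program that checks the rules can expose such failures. One would
like to consult it a few times during training, and obtain a model that can
then be used without it.

Hanneke, Kalai, Kamath and Tzamos~\cite{HKKT18} formalized this task. The
learner receives samples from a distribution $p$ and may ask whether any given
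point is valid. Its output must have loss within $\eps_1$ of the best fully
valid model in a class $Q$, and must generate invalid points with probability
at most $\eps_2$. They showed that a \emph{proper} learner, whose output lies
in $Q$, may need exponentially many queries. Their main theorem
\cite[Theorem~3]{HKKT18} is that an \emph{improper} learner needs only
polynomially many, and is efficient given an optimization oracle for $Q$.

In Section~\ref{sec:improper} we give a simpler proof of that theorem, for the
same algorithm and under the same assumptions. The algorithm tests up to $R$
models in turn, and forms a candidate output from each by restricting it to the
union of the later supports. The original proof of validity takes this union
apart. It shows that the test samples of each round hit the invalid part of
every support in $Q$, provided that part has mass at least $\eps_2/R$. It then
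deduces a bound for each pair of rounds, and sums over the later round.

We replace these three steps by one count. The $R$ models determine all $R$
candidates, so there are at most $|Q|^R$ lists of candidates. A fixed list with
many invalid candidates is so unlikely to survive the tests that a union bound
excludes all such lists. The count costs $\log|Q|$ per candidate and never
divides $\eps_2$ into $R$ parts, so it also saves a factor of $R$ in queries.
Our bound on the loss uses the same two ideas as the original, written as a
pigeonhole argument. The only outside result we need is Hoeffding's inequality.

Section~\ref{sec:proper}, which is independent of the main proof, reproves the
lower bound for proper learning without the Gilbert--Varshamov construction or
the Chernoff bound used in~\cite{HKKT18}. We do not revisit that paper's
extensions to partial validity, general densities or infinite classes.

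\subsection{Related Work}

The model and the algorithm are due to~\cite{HKKT18}. So is the observation
that each point is filtered out of at most one candidate, and so, up to
constants, is the hard instance in Section~\ref{sec:proper}. Rittler and
Chaudhuri~\cite{RC24} take the query bound of~\cite{HKKT18} as their baseline
and reduce it under extra assumptions, such as $p\in Q$ or a valid region from
a known VC class. Hanneke, Mehrotra, Velegkas and Zampetakis~\cite{HMVZ26}
study the related problem of learning a concept from positive examples and
membership queries with no false positives. We know of no other proof of the
main theorem of~\cite{HKKT18}, and of no earlier statement of the improved
query bound.

A union bound over hypotheses that survive a sample is the Occam's razor
argument of Blumer, Ehrenfeucht, Haussler and Warmuth~\cite{BEHW87}. Taking it
over the transcripts of an adaptive algorithm is familiar from adaptive data
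analysis~\cite{BH15,DFHPRR15}. Our contribution is to apply it to the whole
list of candidates at once. The lower bound compares the learner's run with a
run that does not depend on a hidden random set, a standard device for value
oracles; see, for example,~\cite{FMV11}.

\section{Problem Formulation}

Let $X$ be a discrete domain and $V\subseteq X$ an unknown set of \emph{valid}
points. The learner can draw independent samples from an unknown distribution
$p$ with $p(V)=1$. It can also make \emph{invalidity queries}, each of which
reveals whether a chosen point lies in $V$. Fix a nonincreasing function
$L:[0,1]\to[0,M]$. For a distribution $q$ that gives mass $q_x$ to $x$, define
\[
  \Loss(q)=\mathbf{E}_{x\sim p}[L(q_x)],
  \qquad
  \Inv(q)=q(X\setminus V).
\]
The learner is given a finite class $Q$ of distributions, called \emph{models},
at least one of which has invalidity $0$. Let $q^*$ have the least loss among
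those. The goal is to output a distribution $\hat q$ with
\[
  \Loss(\hat q)\le\Loss(q^*)+\eps_1
  \qquad\text{and}\qquad
  \Inv(\hat q)\le\eps_2 .
\]
To exclude trivial cases, assume $|Q|\ge2$, $0<\eps_1\le M$ and $0<\eps_2\le1$.

\section{Proper Learning}\label{sec:proper}

We first show why the output must be allowed to lie outside $Q$. Identify
$X=\{0,1\}^d$ with the subsets of $\{1,\dots,d\}$, and let $Q$ consist of the
uniform distributions on boxes $\{x: a\subseteq x\subseteq b\}$. The following
is \cite[Theorem~2]{HKKT18} with an explicit exponent.

\begin{theorem}
Let $d\ge6$, $\eps_1=1/(2d)$, $\eps_2=1/4$ and $L(z)=\mathbb{I}[z=0]$. A
learner that always outputs a member of $Q$, and succeeds with probability at
least $3/4$ on every instance, needs at least $2^{\lfloor (d-2)/4\rfloor}$
invalidity queries.
\end{theorem}

\begin{proof}
Put $s=\lfloor(d-2)/4\rfloor\ge1$ and $k=2s+1\le d/2$. Let $p$ be uniform on
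the singletons, let $Y$ be a uniformly random set of size $k$, and let
$V=\{x: |x|\le s\text{ or }x\subseteq Y\}$.

The box $2^Y$ of all subsets of $Y$ is valid and has loss $1-k/d$. A successful
output therefore contains at least $k\ge3$ singletons, so it is a box $2^{Y'}$
with $|Y'|\ge k$. Suppose $j\in Y'\setminus Y$. With probability greater than
$1/4$, a random subset of $Y'$ contains $j$ and at least $s$ of the $2s$ or
more other elements, and is then invalid. Hence success requires $Y'=Y$.

Suppose the learner makes at most $n$ queries. Fix its coins and samples, which
are independent of $Y$, and simulate it for up to $n$ queries, answering
``valid'' exactly when $|x|\le s$. The true run agrees with the simulation
unless a simulated query of size greater than $s$ is contained in $Y$. If they
agree, success requires the simulated output to have $Y'=Y$. So success
requires $Y$ to contain one of at most $n+1$ fixed sets of size greater than
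$s$. Each is contained in $Y$ with probability at most
$(k/d)^{s+1}\le2^{-s-1}$. Thus $(n+1)2^{-s-1}\ge3/4$, which gives $n\ge2^s$.
\end{proof}

\section{Improper Learning}\label{sec:improper}

We now turn to the main theorem, which holds for every finite class $Q$.

\subsection{Algorithm}

The algorithm of~\cite{HKKT18} uses a subroutine $\Oracle(X_P,X_N)$. Among the
models whose support avoids the set $X_N$, it returns one that minimizes the
empirical loss $\frac1{|X_P|}\sum_{x\in X_P}L(q_x)$ on the sample $X_P$.

Let $x^*$ be any valid point, such as the first sample from $p$. For a model
$q$ and a set $A\subseteq X$, let $q|_A$ be the distribution obtained by
drawing $x\sim q$ and replacing it with $x^*$ if $x\notin A$. This lowers the
mass only of points in $\supp(q)\setminus A$, so
\begin{equation}\label{eq:filter}
  \Inv(q|_A)=q(A\setminus V),
  \qquad
  \Loss(q|_A)\le\Loss(q)+M\cdot p\bigl(\supp(q)\setminus A\bigr).
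\end{equation}

\medskip
\noindent\textbf{Algorithm 1} (\cite{HKKT18}), with integer parameters $P,R,T$.
\begin{enumerate}
\item Draw a sample $X_P$ of $P$ points from $p$, and start with
  $X_N=\emptyset$.
\item For $i=1,\dots,R$, let $q^i=\Oracle(X_P,X_N)$, and \emph{test} $q^i$ by
  querying $T$ fresh samples from it. If all are valid, return $q^i$.
  Otherwise add the invalid ones to $X_N$.
\item Choose $i$ uniformly from $\{1,\dots,R\}$ and return $q^i|_{A^i}$, where
  $A^i=\bigcup_{j>i}\supp(q^j)$.
\end{enumerate}
Since $X_N$ contains only invalid points, $q^*$ is feasible in every call to
$\Oracle$.

\subsection{Analysis}

\begin{theorem}\label{thm:main}
Suppose that
\[
  P\ge\frac{8M^2}{\eps_1^2}\ln(16|Q|),\qquad
  R\ge\frac{32M}{\eps_1},\qquad
  T\ge\frac{16}{\eps_2}\ln(32|Q|).
\]
Then with probability at least $3/4$, the output $\hat q$ of Algorithm~1
satisfies $\Loss(\hat q)\le\Loss(q^*)+\eps_1$ and $\Inv(\hat q)\le\eps_2$.
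The algorithm uses $P$ samples from $p$ and at most $RT$ invalidity queries.
If calls to $\Oracle$, draws from the models it returns, and membership tests
for their supports have unit cost, then it runs in time $O(P+RT)$, and a draw
from $\hat q$ takes time $O(R)$.
\end{theorem}

The least permitted $P$ and $R$, together with
$T=\lceil R\ln(32|Q|)/\eps_2\rceil$, give \cite[Theorem~3]{HKKT18} as stated
there. Taking the least permitted $T$ instead gives
\[
  O\!\left(\frac{M^2}{\eps_1^2}\log|Q|\right)\text{ samples}
  \qquad\text{and}\qquad
  O\!\left(\frac{M}{\eps_1\eps_2}\log|Q|\right)\text{ queries.}
\]

Define the \emph{list} of a run to be $(q^1,A^1),\dots,(q^R,A^R)$ if the run
reaches Step~3, and the single pair $(q^i,X)$ if it returns $q^i$ in Step~2.
Either way, the output is $q|_A$ for a uniformly random entry $(q,A)$ of the
list. A list is determined by its sequence of models, so at most $|Q|^m$ lists
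of length $m\in\{1,R\}$ are possible. The next two lemmas show that few entries
fail the invalidity requirement and few fail the loss requirement.

\begin{lemma}\label{lem:inv}
With probability at least $15/16$, at most a $1/16$ fraction of the entries
have $\Inv(q|_A)>\eps_2$.
\end{lemma}

\begin{proof}
A tested model is either returned or excluded by $X_N$, so no model is tested
twice. We may therefore imagine the $T$ test samples of every $q\in Q$ drawn
independently in advance. For each entry $(q,A)$ of the run's list, the samples
of $q$ miss $A\setminus V$: either all were valid, or the invalid ones entered
$X_N$, which all later supports avoid.

Now fix a possible list of length $m$ in which more than $m/16$ entries have
$\Inv(q|_A)=q(A\setminus V)>\eps_2$. Its models are distinct, so the run
produces it with probability at most
\[
  \prod_{(q,A)\text{ in the list}}\bigl(1-q(A\setminus V)\bigr)^T
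  \;\le\; e^{-\eps_2Tm/16}\;\le\;(32|Q|)^{-m}.
\]
The sum over all such lists is at most $32^{-1}+32^{-R}\le1/16$.
\end{proof}

\begin{lemma}\label{lem:loss}
With probability at least $15/16$, at most a $1/16$ fraction of the entries
have $\Loss(q|_A)>\Loss(q^*)+\eps_1$.
\end{lemma}

\begin{proof}
$\Oracle$ returns $q$ only if $L(q_x)-L(q^*_x)$ has average at most $0$ on
$X_P$. If $\Loss(q)>\Loss(q^*)+\eps_1/2$, this has probability at most
$e^{-P\eps_1^2/(8M^2)}\le1/(16|Q|)$ by Hoeffding's
inequality.\footnote{The average of $P$ independent random variables in
$[-M,M]$ falls below its expectation by $t>0$ or more with probability at most
$e^{-Pt^2/(2M^2)}$~\cite{Hoe63}.}
So with probability at least $15/16$, every model in the list has loss at most
$\Loss(q^*)+\eps_1/2$.

By~\eqref{eq:filter}, an entry can then fail only if
$p(\supp(q)\setminus A)>\eps_1/(2M)$. In a list of length one this set is
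empty. In a list of length $R$ these sets are pairwise disjoint, because $A^i$
contains all later supports, so at most $2M/\eps_1\le R/16$ entries fail.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability at least $7/8$, the conclusions of both lemmas hold. A
uniformly random entry then meets both requirements with probability at least
$7/8$, and $(7/8)^2>3/4$. The algorithm draws $P$ samples from $p$, calls
$\Oracle$ at most $R$ times, and draws and queries at most $RT$ test points.
A draw from $\hat q$ takes one draw from a model and fewer than $R$ support
tests.
\end{proof}

\end{document}
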